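# A Short Proof of the Regret Bound for the Gaussian Perturbed Leader in Online Structured Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Hazan (2015) bounded the regret of Follow the Perturbed Leader (FTPL) with Gaussian noise over an arbitrary set of sparse binary vectors. We give an elementary proof of their theorem, with the same constants and for every noise level. In place of their analysis of the Hessian of a smoothed potential, the proof uses one translation of the noise and Jensen's inequality.

## 1. Introduction

Many sequential decisions are choices of a combinatorial object, such as a path, a matching or a spanning tree. There are usually too many objects to list, but the cheapest one under given linear costs can often be found quickly. FTPL needs nothing more: it adds noise to the losses seen so far and plays the cheapest object.

For a set $\mathcal X\subseteq\{0,1\}^d$ of vectors with at most $k$ ones, Cohen and Hazan (2015, Theorem 1) proved that Gaussian noise gives expected regret at most $2k\sqrt{2T\log|\mathcal X|}$ over $T$ rounds. We derive their theorem from one observation. If $x$ is the leader even after each of its own coordinates is charged a full unit of loss, then no loss vector in $[0,1]^d$ can unseat it. This charge has Euclidean length at most $\sqrt k$, whatever the dimension, so Gaussian noise hides it well.

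### 1.1. Related work

FTPL goes back to Hannan (1957) and Kalai and Vempala (2005). We use Kalai and Vempala's "be the leader" argument, which reduces regret to the number of changes of leader.

Cohen and Hazan follow the smoothing method of Abernethy et al. (2014), from which they import the twice differentiability of a potential and a formula for its Hessian. They expand the potential to second order, bound the absolute column sums of the Hessian by its diagonal through a sign analysis, and then bound the trace. Negrea et al. (2027) extend the bound to general covariances, and recover its rate for rewards in $[0,1]^d$. They also work with the Hessian, which they control through truncated Gaussians.

The translation that we use has several precedents. Neu and Bartók (2013) analyze exponential noise with a separate shift for each action, supported on that action's coordinates. They point to a similar device in Cesa-Bianchi and Lugosi (2006, Corollary 4.5). Ta-Shma (2015) proves the isolation lemma by shifting a weight vector by the indicator of its minimizer.

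Two works on Gaussian noise are closest to ours. Devroye et al. (2013) bound the probability of a change of leader for actions with equally many ones. They condition on the score of one action and shift the conditional law of the other scores. Their bound has a linear and a quadratic term in the inverse noise level. Friedlander (2026, Section 3) translates the normal cones of a 0/1 polytope to obtain an exact expression, and a lower bound, for the probability that a Gaussian-perturbed optimum has at least a given stability radius. Inequality (5) below is a variant of these estimates, and we do not claim the idea behind it as new.

### 1.2. Contributions

- We show that the translation argument proves the theorem of Cohen and Hazan exactly, which to our knowledge has not been observed. When the estimate is kept in exponential form, its quadratic term is absorbed at no cost. The proof is self-contained and differentiates no potential.
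- In Section 3.1, which the main proof does not need, we show that the same argument improves the tuned bound by a factor of $\sqrt2$.

## 2. Preliminaries

### 2.1. Online structured learning

Fix a nonempty set $\mathcal X\subseteq\{0,1\}^d$ such that $\|x\|_2^2=\sum_i x_i\le k$ for all $x\in\mathcal X$. An oblivious adversary fixes loss vectors $\theta_1,\dots,\theta_T\in[0,1]^d$ before play begins. In round $t$ the learner picks $x_t\in\mathcal X$, pays $\langle x_t,\theta_t\rangle\in[0,k]$ and observes $\theta_t$. With $\Theta_t=\sum_{\tau<t}\theta_\tau$,

$$\mathrm{Regret}=\sum_{t=1}^T\langle x_t,\theta_t\rangle-\min_{x\in\mathcal X}\langle x,\Theta_{T+1}\rangle .$$

For $z\in\mathbb R^d$ let $m(z)=\min_{x\in\mathcal X}\langle x,z\rangle$. The *leader* $\hat x(z)$ is the lexicographically first minimizer. Under Gaussian noise ties have probability zero, so the tie-breaking rule does not affect the expected regret.

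### 2.2. Gaussian width

Throughout, $\gamma\sim\mathcal N(0,I)$ and logarithms are natural. Let

$$W=\mathbb E\max_{x\in\mathcal X}\langle x,\gamma\rangle,\qquad B=\sqrt{2k\log|\mathcal X|}.$$

By symmetry, $\mathbb E\,m(\gamma)=-W$. We need the standard bound $W\le B$. For every $\lambda>0$, Jensen's inequality gives

$$e^{\lambda W}\le\sum_{x\in\mathcal X}\mathbb E\,e^{\lambda\langle x,\gamma\rangle}\le|\mathcal X|\,e^{\lambda^2k/2},$$

so $W\le\inf_{\lambda>0}\left(\log|\mathcal X|/\lambda+\lambda k/2\right)=B$.

## 3. The algorithm and its regret

> **Algorithm 1** (Gaussian FTPL with parameter $\eta>0$).
> In each round $t$, draw $\gamma_t\sim\mathcal N(0,I)$ and play $x_t=\hat x(\Theta_t+\eta\gamma_t)$.

**Theorem 1** (Cohen and Hazan, 2015). *In the setting of Section 2.1, for every $\eta>0$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}]\le\sqrt{2k\log|\mathcal X|}\left(\frac{kT}{\eta}+\eta\right).$$

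*In particular, $\eta=\sqrt{kT}$ gives $\mathbb E[\mathrm{Regret}]\le2k\sqrt{2T\log|\mathcal X|}$.*

*Proof.* The expected regret depends only on the law of each $x_t$, so we may use the same $\gamma$ in all rounds. Put $z_t=\Theta_t+\eta\gamma$ and $x_t=\hat x(z_t)$ for $t=1,\dots,T+1$. Since $m(z_t)\le\langle x_{t+1},z_t\rangle$ and all losses lie in $[0,k]$,

$$m(z_{t+1})-m(z_t)\ \ge\ \langle x_{t+1},\theta_t\rangle\ \ge\ \langle x_t,\theta_t\rangle-k\,\mathbf 1_{[x_{t+1}\ne x_t]}. \tag{1}$$

Sum over $t$ and take expectations. We have $\mathbb E\,m(z_1)=-\eta W$ and $\mathbb E\,m(z_{T+1})\le\min_x\mathbb E\langle x,z_{T+1}\rangle=m(\Theta_{T+1})$. Hence

$$\mathbb E[\mathrm{Regret}]\le\eta W+k\sum_{t=1}^T\Pr[x_{t+1}\ne x_t]. \tag{2}$$

Lemma 2 below bounds each probability by $B/\eta$, and $W\le B$. ∎

It remains to show that the leader rarely changes.

**Lemma 2.** *Let $\Theta\in\mathbb R^d$, $\theta\in[0,1]^d$, $\eta>0$ and $z=\Theta+\eta\gamma$. Then*

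$$\Pr[\hat x(z+\theta)\ne\hat x(z)]\le B/\eta .$$

*Proof.* For $x,y\in\mathcal X$ and $v\in[0,1]^d$ we have $\langle y-x,\,v-x\rangle\ge0$, because both factors are nonnegative in the coordinates where $x_i=0$ and nonpositive in those where $x_i=1$. Thus

$$\langle y-x,\,z+v\rangle\ \ge\ \langle y-x,\,z+x\rangle .$$

In words, the lead of $x$ over every $y$ is at least as large at $z+v$ as at $z+x$. Taking $v=0$ and $v=\theta$ gives

$$\hat x(z+x)=x\quad\Longrightarrow\quad\hat x(z)=\hat x(z+\theta)=x. \tag{3}$$

Replacing $z$ by $z+x$ shifts the mean of $\gamma$ to $x/\eta$. Taking the ratio of the two Gaussian densities,

$$\Pr[\hat x(z+x)=x]=\mathbb E\left[\mathbf 1_{[\hat x(z)=x]}\exp\left(\frac{\langle x,\gamma\rangle}{\eta}-\frac{\|x\|_2^2}{2\eta^2}\right)\right]. \tag{4}$$

Now sum (4) over $x\in\mathcal X$. By (3), the events on the left are disjoint, and each implies that the leader does not change. On the right, the indicators sum to one, $\langle x,\gamma\rangle\ge m(\gamma)$ and $\|x\|_2^2\le k$. Together with Jensen's inequality, this gives

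$$\Pr[\hat x(z+\theta)=\hat x(z)]\ \ge\ \mathbb E\exp\left(\frac{m(\gamma)}{\eta}-\frac{k}{2\eta^2}\right)\ \ge\ \exp\left(-\frac W\eta-\frac{k}{2\eta^2}\right). \tag{5}$$

Let $u=B/\eta$. The lemma is trivial if $|\mathcal X|=1$ or $u\ge1$. Otherwise $B^2\ge2k\log2\ge k$, so the right side of (5) is at least $e^{-u-u^2/2}$. This is at least $1-u$, because $\log(1-u)=-u-u^2/2-u^3/3-\cdots$. ∎

This completes the proof of Theorem 1.

### 3.1. A better constant

Applying (5) to small steps halves the term $kT/\eta$ and replaces $B$ by $W$. For rewards in $[0,1]^d$, Negrea et al. (2027, Theorem 1 and Section 3.1) obtain a bound of the same form by the Hessian method, with $\mathbb E\max_x|\langle x,\gamma\rangle|$ in place of $W$ in the first term.

**Proposition 3.** *Under the conditions of Theorem 1,*

$$\mathbb E[\mathrm{Regret}]\le W\left(\frac{kT}{2\eta}+\eta\right).$$

*For $\eta=\sqrt{kT/2}$ this is at most $2k\sqrt{T\log|\mathcal X|}$.*

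*Proof.* The leader is unchanged when its argument is multiplied by a positive scalar. Apply (5) with $\Theta/\epsilon$ and $\eta/\epsilon$ in place of $\Theta$ and $\eta$, and use $1-e^{-a}\le a$. This shows that, from any $\Theta$, a step $\epsilon\theta$ changes the perturbed leader with probability at most $\epsilon W/\eta+\epsilon^2k/(2\eta^2)$. For $s\in(0,1]$, cut the step $s\theta_t$ into $n$ equal parts, take a union bound and let $n\to\infty$. In the notation of the proof of Theorem 1, we get

$$\Pr[\hat x(z_t+s\theta_t)\ne x_t]\le sW/\eta .$$

The function $s\mapsto m(z_t+s\theta_t)$ is continuous and piecewise linear, with slope $\langle\hat x(z_t+s\theta_t),\theta_t\rangle$ at all but finitely many points. So (1) can be replaced by

$$m(z_{t+1})-m(z_t)\ \ge\ \langle x_t,\theta_t\rangle-k\int_0^1\mathbf 1_{[\hat x(z_t+s\theta_t)\ne x_t]}\,ds .$$

The integral has expectation at most $W/(2\eta)$. Summing over $t$ as in (2) proves the claim. ∎

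## 4. Discussion and future work

The proof separates the combinatorics from the noise. The implication (3) is a deterministic fact about the cube. The Gaussian law enters only through the density ratio (4) and the width. Lemma 2 also shows that a learner who draws $\gamma$ once and takes $\eta=\sqrt{kT}$ changes its action at most $\sqrt{2T\log|\mathcal X|}$ times in expectation.

We have treated the general upper bound of Cohen and Hazan, and have not revisited their separate bound for $k$-sets or their lower bound for logconcave noise. Inequality (1) charges $k$ for every change of leader, however few coordinates are involved. It would be interesting to know whether a finer charge can narrow the gap between their upper and lower bounds.
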